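\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\hd}[1]{\par\medskip\noindent{\bfseries #1}}

\begin{document}
\title{Masking by Strong Sources and the Sample Size\\ of Signal Detection with Large Linear Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvalue methods count the sources seen by $p$ sensors from a number of snapshots comparable to $p$, without using the geometry of the array. We ask how many snapshots the best detector needs when the array is known to be uniform and linear. Signals and noise are complex Gaussian, and the noise power is known. The source covariance is bounded below by a fixed multiple of the noise power and is otherwise arbitrary, with no upper limit on the powers. Suppose that there are at most $\kappa p$ sources, at least $\Delta>1$ beamwidths apart, where $\kappa\Delta<1$. If $\Delta>2$, a bounded number of snapshots is enough. If $\Delta<2$, we show that the minimax number is of order $p/\log p$ for $\kappa\le1/2$ and equals $(\kappa-1/2+o(1))p$ for $\kappa>1/2$. The same holds for $0<\Delta\le1$ and $\kappa<1$ if a suitable signal-to-noise ratio is a large enough power of $p$. The obstruction is that very small displacements of strong sources can reproduce the effect of a weaker source in all the snapshots at once.
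\end{abstract}

\section{Introduction}

The number $q$ of signals received by an array of $p$ sensors is usually read from the eigenvalues of a sample covariance matrix. Silverstein and Combettes \cite{SC} treated the case in which $q$, $p$, and the number $n$ of snapshots are all comparable. They found the condition under which the spectrum splits into a noise part and a signal part, and Bai and Silverstein \cite{BS} proved that the two parts then contain exactly the right numbers of eigenvalues. For a few sources, see \cite{NE}. The splitting condition forces $n>q$, and it applies to any array. The experiment in \cite{SC}, however, concerns a uniform linear array, with 50 sensors and 35 correlated sources. There the signal subspace depends on only $q$ real parameters. How many of the snapshots could a detector save by knowing this?

Earlier work suggests that it could save nearly all of them. Without noise, the sources are almost surely identifiable if $q<2np/(2n+1)$ and $n\le q$ \cite{WZ}; see also \cite{BM}. Spatial smoothing \cite{SWK} and forward--backward averaging \cite{PK} turn the geometry into additional snapshots. With noise, one snapshot gives stable recovery of sources more than two beamwidths apart \cite{LF,Moitra}, and Moitra \cite{Moitra} showed that this separation is sharp for one snapshot with deterministic amplitudes. Liu and Zhang \cite{LZ} determined when the members of a cluster can be counted from one snapshot. For closer sources, the multi-snapshot guarantees of \cite{HL,LZGL} require $n\ge q$. The guarantees for Toeplitz covariance estimation in \cite{ELMM} need few snapshots, but their error is relative to the largest eigenvalue, so they can miss a weak source. We know of no earlier lower bound for this array that forces $n$ to grow polynomially with $p$ when every source is far above the noise.

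This paper determines the minimax sample size for Gaussian sources of arbitrary correlation and unrestricted dynamic range. Consider sources more than one beamwidth apart, at a fixed signal-to-noise ratio per sensor, with $q$ up to a fixed fraction of $p$. When the separation falls below two beamwidths, the sample size jumps from a constant to the order of $p/\log p$, although the steering matrix remains well conditioned. If there can be more than $p/2$ sources, each further source costs, asymptotically, one further snapshot.

Section 2 contains the approximation results on which the analysis rests. They are applied to detection in Section 3, and Section 4 evaluates the bounds for the array of \cite{SC}. Section 5 lists what remains open. The proofs are collected in Section 6.

\section{Approximation Properties of Vandermonde Systems}

We assume throughout that $p\ge8$. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the $k$-th largest singular value $\sigma_k$. The circular complex Gaussian law is $CN(0,\Sigma)$. The letters $c$, $C$, and $\gamma_0$ denote positive constants which depend at most on the separation $\Delta$ and may change from line to line.

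The steering vector at frequency $\omega\in\RR$ is
\[
a(\omega)=(e^{\imath k\omega})_k\in\CC^p,\qquad k=-\tfrac{p-1}2,\,-\tfrac{p-3}2,\ldots,\tfrac{p-1}2 .
\]
A \emph{configuration} is a set $\Omega$ of at most $p$ frequencies, distinct modulo $2\pi$. A \emph{beamwidth} is $2\pi/p$. We call $\Omega$, and also the set of points $e^{\imath\omega}$ with $\omega\in\Omega$, \emph{$\Delta$-separated} if all mutual distances modulo $2\pi$ are at least $\Delta$ beamwidths. The matrix with columns $a(\omega)$, $\omega\in\Omega$, is $A_\Omega$, and its least singular value is $\alpha(\Omega)\le\sqrt p$. The orthogonal projection onto the \emph{orthogonal complement} of its range is $P_\Omega$.

We identify $x\in\CC^p$ with the function $x(\omega)=x^\top a(\omega)$, and let $\cN_\Omega$ be the space of those $x$ which vanish on $\Omega$. Thus
\begin{equation}\label{dual}
\|P_\Omega v\|=\max\{|x^\top v|:x\in\cN_\Omega,\ \|x\|\le1\},
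\qquad |x(\omega)|\le\sqrt p\,\|x\|\,e^{p|\Im\omega|/2}.
\end{equation}
We shall use the following form of the large sieve inequality.

\hd{Theorem 1} \cite{MV}. Let $\Omega$ be $\Delta$-separated, where $\Delta>0$. The Gram matrix of the vectors $(e^{\imath k\omega})_{0\le k<L}$, $\omega\in\Omega$, has its eigenvalues in $[L-p/\Delta,\,L+p/\Delta]$.

\medskip
Let $\Omega=\{\omega_1,\ldots,\omega_m\}$, where $m<p$, avoid the frequency $0$, and put $\Omega^+=\Omega\cup\{0\}$. A matrix $Y\in\CC^{m\times n}$ with rows $y_j$ is an \emph{$(\eta,\Lambda)$-mask} if, for every row vector $s\in\CC^n$, there is a $\tau\in\RR^m$ such that $\|\tau\|\le\Lambda\|s\|$ and
\begin{equation}\label{mask}
\Big\|P_\Omega\Big(a(0)s-\sum_{j=1}^m\tau_ja'(\omega_j)y_j\Big)\Big\|_F\le\eta\,\alpha(\Omega^+)\|s\| .
\end{equation}
In words, a new source at $0$ with waveform $s$ can be imitated, to first order, by displacing sources whose waveforms are the $y_j$. The same $m$ real displacements must serve for all $n$ snapshots. We say that $\Omega$ is \emph{$(n,\eta)$-masking} if, for some $\Sigma\succeq0$ and some finite $\Lambda$, a matrix with $n$ independent $CN(0,\Sigma)$ columns is an $(\eta,\Lambda)$-mask with probability at least $0.9$.

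\hd{Proposition 1.} Let $1\le n\le p$ and $0<\eta\le1$. Then $\Omega$ is $(n,\eta)$-masking in each of the following cases.
\begin{itemize}
\item[(i)] $\Omega\subset(-\pi,\pi)$ and $2n\le 2m+1-p$.
\item[(ii)] $\Omega=\{2\pi\Delta j/p:0<|j|\le M\}$, where $1<\Delta<2$, $2M+1\le p/2$, and $n\le cM/\log(p/\eta)$.
\item[(iii)] As in (ii), but with $\Delta=1$. Here one can take $\Sigma=I$ and $\Lambda\le(p/\eta)^C$.
\item[(iv)] $\Omega=\{\delta,2\delta,\ldots,m\delta\}$, where $2n\le m$ and $\delta>0$ is small enough in terms of $p$ and $\eta$. Here one can take $\Sigma=I$.
\end{itemize}

The next result limits what any mask can do. It assumes nothing about the size of the vectors $y_1,\ldots,y_m$.

\hd{Proposition 2.} Let $z_0,\ldots,z_m$ be $\Delta$-separated points of the unit circle, where $\Delta>0$ and $m<p$. Let $\cZ$ be a $\frac12$-separated set of $m$ other points of the circle. Fix $y_1,\ldots,y_m\in\RR^r$, and let $y_0$ be Gaussian in $\RR^r$ with covariance $I$ and any mean. The probability that some $u\in\CC^m$ satisfies
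\begin{equation}\label{fit}
\Big\|y_0+\sum_{i=1}^mu_i\,\frac{\zeta-z_0}{\zeta-z_i}\,y_i\Big\|\le\eta
\qquad\text{for all }\zeta\in\cZ\cup\{\infty\}
\end{equation}
is at most $C^p(e\eta/\sqrt r)^r$.

\medskip
Proposition 2 is related to bounds on the least singular value of random block Krylov matrices, such as \cite[Theorem 4.1]{CEMMR}. That theorem concerns a centered Gaussian block and loses a power of the smallest gap between the nodes at each Krylov step. Such a loss would cancel the logarithm which we wish to determine.

\section{Application to Signal Detection}

\subsection{Statement of the Problem and Assumptions}

The $n$ snapshots are the columns of
\begin{equation}\label{model}
X=A_\Omega S+W .
\end{equation}
Here $\Omega$ has $q$ elements, the columns of $S$ are independent $CN(0,R_S)$ vectors, and $W$ is independent of $S$ with independent $CN(0,1)$ entries. This is the Gaussian linear array model of \cite{SC}, with the noise power known and normalized to $1$. Our lower bounds remain true, of course, when it is unknown.

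Let $1\le Q<p$, $\Delta\ge0$, and $\gamma\ge1$. A scene $(\Omega,R_S)$ is \emph{admissible} if $\Omega$ is empty or
\begin{equation}\label{class}
q\le Q,\qquad \Omega\text{ is $\Delta$-separated},\qquad \lambda_{\min}(R_S)\,\alpha(\Omega)^2\ge\gamma .
\end{equation}
We denote by $n^*=n^*(p,Q,\Delta,\gamma)$ the least $n\ge1$ for which some detector returns $q$ with probability at least $3/4$ in every admissible scene.

Condition (\ref{class}) implies that all the signal eigenvalues of the spatial covariance matrix are at least $1+\gamma$. For $\Delta>1$, Theorem 1 gives the converse up to a constant factor in $\gamma$. It also shows that a fixed lower bound on $\lambda_{\min}(R_S)$, that is, a fixed signal-to-noise ratio per sensor, corresponds to $\gamma\asymp p$.

\subsection{General Analysis}

Our main upper bound is attained by the sparsest fit compatible with the noise level, a principle also used in \cite{LZ}:
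\begin{equation}\label{det}
\widehat q=\min\{|\Omega'|:\ \Omega'\text{ is $\Delta$-separated and }\|P_{\Omega'}X\|\le5\sqrt p\,\}.
\end{equation}
We set $\widehat q=p$ if there is no such $\Omega'$. We make no claim about the cost of computing $\widehat q$.

\hd{Theorem 2.} Let $\Delta>0$.
\begin{itemize}
\item[(i)] If $\Delta Q<p$, then $n^*\ge Q-p/2$.
\item[(ii)] If $\Delta<2$, then $n^*\ge cQ/\log(p\gamma)$.
\item[(iii)] Suppose that $\gamma\ge\gamma_0$ if $\Delta>1$, and that $\gamma\ge\gamma_0p^{11}$ if $\Delta\le1$. If
\[
(2Q-p-1)_++\frac{Cp}{\log\gamma}\le2n\le2p,
\]
then $\PP(\widehat q\ne q)\le3e^{-p}$ in every admissible scene. In particular,
\[
n^*\le(Q-p/2)_++1+Cp/\log\gamma .
\]
\item[(iv)] If $\Delta>2$ and $\gamma\ge\gamma_0$, then $n^*\le\lceil4\log p/\log\gamma\rceil$.
\end{itemize}

The condition $\Delta Q<p$ says only that $Q$ sources fit on the circle with room to spare. Part (iv) is a routine use of spatial smoothing, in the manner of \cite{LF,Moitra,SWK}, and is included to locate the transition. The new statements are (i)--(iii).

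\hd{Corollary 1.} Fix $\Delta>0$ and $0<\kappa<1$ with $\kappa\Delta<1$. Let $p\to\infty$, $Q=\lfloor\kappa p\rfloor$, and $\log\gamma/\log p\to\beta\in(0,\infty)$. If $\Delta\le1$, assume that $\beta>11$. Then
\begin{equation}
\begin{cases}
n^*=O(1)&\text{if }\Delta>2,\\
n^*\asymp p/\log p&\text{if }\Delta<2\text{ and }\kappa\le1/2,\\
n^*=(\kappa-\frac12)p+O(p/\log p)&\text{if }\Delta<2\text{ and }\kappa>1/2 .
\end{cases}
\end{equation}

For $\Delta>1$ and $\kappa\Delta<1$, the limit $n^*/p\to(\kappa-\frac12)_+$ holds as soon as $\gamma\to\infty$, however slowly. At the other extreme, parts (i) and (iii) give an exact value:
\begin{equation}\label{exact}
n^*=\max\{1,\lceil Q-p/2\rceil\}\qquad\text{if }0<\Delta<p/Q\text{ and }\gamma\ge e^{Cp}.
\end{equation}

It is instructive to compare (\ref{exact}) with the two noiseless conditions of \cite{WZ}. A signal matrix of rank $n$ identifies the sources always if $q<(p+n)/2$, and almost surely if $q<2np/(2n+1)$. Our signals have a density, so the second condition might seem to be the relevant one. Yet (\ref{exact}) agrees, up to rounding, with the first one, after $n$ is doubled by forward--backward averaging. The reason is that a badly conditioned $R_S$ keeps the signals close to an exceptional set, even when its smallest eigenvalue is large.

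\subsection{Specific Cases}

We first drop the separation. The geometry then saves a factor of two over the requirement $n>q$, and no more.

\hd{Theorem 3.} Let $\Delta=0$. Then $n^*\ge\lceil Q/2\rceil$, with equality if $\gamma\ge10^4p^4$. The same is true if the sources are known to be uncorrelated.

\medskip
The scenes behind the lower bounds of Theorems 2 and 3 contain extremely strong sources, and those of Theorem 2 are also highly correlated. When the required separation is below one beamwidth, neither feature is needed for a lower bound of order $Q/\log(p\gamma)$. Above one beamwidth, correlation is essential.

\hd{Theorem 4.} Let $n^*_{\rm u}$ be defined like $n^*$, but with $R_S$ required to be diagonal.
\begin{itemize}
\item[(i)] If $0\le\Delta<1$, then $n^*_{\rm u}\ge cQ/\log(p\gamma)$. This remains true if all the source powers are known to be at most $(p\gamma)^C$.
\item[(ii)] If $\Delta>1$ and $\gamma\ge\gamma_0$, then $n^*_{\rm u}\le C\log p$.
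\end{itemize}

For $Q\asymp p$ and $\gamma\asymp p$, the transition therefore occurs at one beamwidth for uncorrelated sources and at two beamwidths for correlated ones.

\section{A Numerical Example}

The experiment of \cite{SC} has $p=50$ sensors at half-wavelength spacing, and $35$ sources at equally spaced angles between $-70^\circ$ and $70^\circ$. Its separation is about $0.67$ beamwidths. Table 1 evaluates the formulas above with $Q=35$. No simulation is involved. The last line refers to the particular scene of \cite{SC}, whose signal-to-noise ratio is moderate.

\begin{center}
{\bfseries Table 1. Snapshots for $p=50$ and $Q=35$.}\\[2mm]
\begin{tabular}{|l|c|}\hline
Almost sure identifiability without noise \cite{WZ}&2\\
Minimax detection, $\Delta=0.67$, $\gamma\to\infty$, by (\ref{exact})&10\\
Minimax detection, $\Delta=0$, $\gamma\to\infty$, by Theorem 3&18\\
Splitting of the spectrum, $p/n\le1.058$ \cite{SC}&48\\ \hline
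\end{tabular}
\end{center}

The values 10 and 18 are lower bounds for every $\gamma$.

\section{Conclusion}

For a uniform linear array with sources of unrestricted power and correlation, the sample size of order $p$ found in \cite{SC} is not an artifact of ignoring the geometry. It is necessary when the ratio of sources to sensors can exceed a constant larger than $1/2$. For smaller positive ratios, it can be reduced only by a logarithmic factor if the separation is below two beamwidths and $\gamma$ is polynomial in $p$.

Some cases are not settled here. We do not determine the order of $n^*$ at $\Delta=2$. For bounded $\gamma$, $\Delta<2$, and $\kappa\le1/2$, our bounds leave a factor $\log p$ undecided. For $\Delta\le1$, Theorem 2(iii) needs a large power of $p$ for $\gamma$. Finally, the lower bounds do not apply to scenes whose dynamic range stays bounded as $p$ grows.

\section{Appendix: Proofs}

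We write $N=2n$ and use three standard facts.
\begin{itemize}
\item[(F1)] Translating a standard real or complex Gaussian vector by $v$ changes its law by at most $\|v\|$ in total variation.
\item[(F2)] If each of the $k$ rows of a matrix is at distance at least $t$ from the span of the others, then $\sigma_k\ge t/\sqrt k$.
\item[(F3)] If $n\le p$, then $\PP(\|W\|>5\sqrt p)\le2e^{-p}$. This follows from \cite[Theorem II.13]{DS}, applied to $\Re W$ and $\Im W$.
\end{itemize}

\hd{Proof of Proposition 1.} Put $\alpha=\alpha(\Omega^+)$, and let $x$ denote an arbitrary unit vector of $\cN_\Omega$. In (ii) and (iii) we have $M\ge1/c$, so we may assume that $M$ and $p$ are large.

\emph{A reduction for (i) and (ii).} It is enough to find real numbers $g_{tj}$ and $\tau_{lj}$, for $1\le t,l\le N$, such that for all $x$, $t$, and $l$,
\begin{equation}\label{crit}
\Big|\sum_j\tau_{lj}g_{tj}x'(\omega_j)-\delta_{lt}x(0)\Big|\le\eta'\alpha,\qquad\text{where }\eta'=\frac{\eta}{75n^3}.
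\end{equation}
Indeed, let $Y_0$ have $(j,t)$ entry $g_{tj}+\imath g_{n+t,j}$. Given $s$, put $\tilde s=(\Re s,\Im s)$ and $\tau_j=\sum_l\tilde s_l\tau_{lj}$. By (\ref{dual}), each column of the matrix in (\ref{mask}) has norm at most $2\sqrt N\eta'\alpha\|s\|$. So $Y_0$ is a $(3n\eta',\Lambda_0)$-mask for some $\Lambda_0$.

Let $\Gamma$ be an $n\times n$ matrix of independent $CN(0,1)$ entries. Markov's inequality gives $\PP(\|\Gamma\|>5n)\le1/25$. A row of $\Gamma$ lies within $t$ of the span of the others with probability at most $t^2$, so (F2) gives $\PP(\|\Gamma^{-1}\|>5n)\le1/25$. Outside these events, $Y_0\Gamma$ is an $(\eta,5n\Lambda_0)$-mask, as is seen by applying the property of $Y_0$ to $s\Gamma^{-1}$. Its columns are independent $CN(0,Y_0Y_0^*)$ vectors.

In both cases we obtain (\ref{crit}) by making the sums triangular, or nearly so, in $(l,t)$, and then rescaling by powers of a small $\varepsilon$. This device is familiar from approximate bilinear algorithms \cite{Bini}.

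(i) Put $\xi=\tan(\omega/2)$ and $\xi_j=\tan(\omega_j/2)\ne0$. Then
\[
x(\omega)=\cos^{p-1}(\omega/2)\,f(\xi)\prod_{j=1}^m(\xi-\xi_j),
\]
where $f$ is a polynomial of degree at most $p-1-m$. Hence $x'(\omega_j)=k_jf(\xi_j)$ and $x(0)=k_0f(0)$, with nonzero real numbers $k_j$ independent of $x$. Let $\lambda_j$ be the Lagrange weights, so that $\sum_j\lambda_jF(\xi_j)=F(0)$ whenever $\deg F<m$. Take
\[
g_{tj}=(\xi_j/\varepsilon)^t,\qquad\tau_{lj}=\lambda_j(k_0/k_j)(\xi_j/\varepsilon)^{-l}.
\]
The sum in (\ref{crit}) equals $k_0\varepsilon^{l-t}\sum_j\lambda_j\xi_j^{t-l}f(\xi_j)$. For $t\ge l$, the polynomial $\xi^{t-l}f$ has degree at most $N+p-2-m<m$, so the sum is exactly $\delta_{lt}x(0)$. For $t<l$, it tends to $0$ with $\varepsilon$, uniformly in $x$.

(ii) Put $h=2\pi\Delta/p$ and $\chi=2-\Delta$, and index the frequencies as $\omega_j=hj$. By Theorem 1, $\alpha\ge c\sqrt p$. So (\ref{dual}) gives $|x(hu)|\le C\alpha e^{\pi\Delta|\Im u|}$. Consider
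\[
f(u)=x(hu)\,e^{-u^2/M}\Big(\frac{\pi u}{\sin\pi u}\Big)^2
\]
on the rectangle $|\Re u|\le M+\frac12$, $|\Im u|\le\chi M/2$. On its boundary we have $1\le|u|\le2M$ and $|\sin\pi u|\ge e^{\pi|\Im u|}/4$. Therefore, on the boundary,
\[
|f(u)|\le C\alpha M^2\exp\Big(-\pi\chi|\Im u|+\frac{(\Im u)^2-(\Re u)^2}M\Big)\le C\alpha M^2e^{-\chi^2M}.
\]
Since $x(hj)=0$, the function $f$ has at most a simple pole at each integer $0<|j|\le M$, with residue $hj^2e^{-j^2/M}x'(hj)$. It is holomorphic in $|u|<1$, and its Taylor coefficients satisfy $f_0=x(0)$ and $|f_i|\le C\alpha2^i$. Put $f_i=0$ for $i<0$. The residue theorem, applied to $f(u)u^{k-1}$ with $|k|<N$, yields
\begin{equation}\label{res}
\Big|f_{-k}+\sum_{0<|j|\le M}hj^{k+1}e^{-j^2/M}x'(hj)\Big|\le C\alpha\,p^{N+3}e^{-\chi^2M}.
\end{equation}
Take $\varepsilon=\eta p^{-4}$, $g_{tj}=(j/\varepsilon)^t$, and $\tau_{lj}=-hje^{-j^2/M}(j/\varepsilon)^{-l}$. By (\ref{res}) with $k=t-l$, the sum in (\ref{crit}) differs from $\varepsilon^{l-t}f_{l-t}$ by at most $C\alpha\varepsilon^{-N}p^{N+3}e^{-\chi^2M}$. This is at most $C\alpha\varepsilon$ if $25n\log(p/\eta)\le\chi^2M$. Moreover, $\varepsilon^{l-t}f_{l-t}$ is $0$ for $l<t$, is $x(0)$ for $l=t$, and has modulus at most $C\alpha\varepsilon$ for $l>t$. Since $p$ is large, $C\varepsilon\le\eta'$, and (\ref{crit}) follows.

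(iii) Now $h=2\pi/p$ and $\alpha=\sqrt p$. Put
\[
J=\lfloor M/4000\rfloor,\qquad d=\lceil12\log(p/\eta)\rceil,\qquad\mu=44^{-2d}p^{-3}.
\]
If $c$ is small, then $J\ge4N(d+1)$. Let $Y$ have independent $CN(0,1)$ entries, and let $\tilde y_j=(\Re y_j,\Im y_j)$. Let $\Phi$ be the real $J\times N(d+1)$ matrix with rows $((j/J)^k\tilde y_j)_{0\le k\le d}$, for $1\le j\le J$. We claim that, with probability at least $0.9$,
\begin{equation}\label{phi}
\|\Phi\|_F\le p^2\qquad\text{and}\qquad\|\Phi v\|\ge\mu\ \text{ for all unit vectors }v .
\end{equation}

Fix a unit vector $v=(v_0,\ldots,v_d)$, with $v_k\in\RR^N$, and let $v(t)=\sum_kv_kt^k$. Then $\|v(j/J)\|\ge44^{-d}$ for at least $J/2$ indices $j$. Otherwise the remaining points $j/J$ would include $t_0<\cdots<t_d$ with gaps at least $1/(4d)$, and Lagrange interpolation would give
\[
1\le\sum_k\|v_k\|\le44^{-d}\sum_{i=0}^d\frac{2^d(4d)^d}{i!\,(d-i)!}\le44^{-d}(16e)^d<1 .
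\]
The entries of $\Phi v$ are independent centered Gaussian variables with variances $\|v(j/J)\|^2/2$. Hence $\PP(\|\Phi v\|\le2\mu)\le(3\cdot44^d\mu)^{J/2}$. The unit sphere has a $(\mu/p^2)$-net with at most $(3p^2/\mu)^{J/4}$ points, and the union bound over this net is $(27/p)^{J/4}$. Since $\EE\|\Phi\|_F^2\le p^2$, the claim follows.

Assume (\ref{phi}). For each $s$ there is then a $\lambda\in\RR^J$ with $\|\lambda\|\le\|s\|/\mu$ such that $\sum_j\lambda_jF(j)y_j=F(0)s$ for all polynomials $F$ of degree at most $d$. The function $f(u)=x(hu)\pi u/\sin\pi u$ is holomorphic on $|u|\le M+\frac12$ and is bounded by $CM\alpha$ on the boundary circle. On $|u|\le J$ it therefore differs from its Taylor polynomial of degree $d$ by at most $CM\alpha\,4000^{-d}$. Also, $f(0)=x(0)$ and $f(j)=(-1)^jhj\,x'(hj)$. Take $\tau_j=(-1)^jhj\lambda_j$ for $1\le j\le J$, and $\tau_j=0$ otherwise. Then
\[
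\Big\|\sum_j\tau_jx'(hj)y_j-x(0)s\Big\|\le CM\alpha\,4000^{-d}p^2\|s\|/\mu .
\]
By (\ref{dual}), the left-hand side of (\ref{mask}) is at most $Cp^72^{-d}\alpha\|s\|\le\eta\alpha\|s\|$. We can take $\Lambda=1/\mu\le(p/\eta)^C$.

(iv) In this part the implied constants may depend on $p$, but not on $\delta$. The Lagrange polynomials of the points $e^{\imath j\delta}$, $0\le j\le m$, have coefficients of size $O(\delta^{-m})$. Hence $1/\alpha=O(\delta^{-m})$. Write $x=bf$, where $b(\omega)=\prod_{j=1}^m(\omega-j\delta)$. Then $f$ is a divided difference of $x$ of order $m$, so $f'=O(1)$ on $\RR$. With the real numbers $k_j=b(0)/b'(j\delta)$, we obtain
\[
|k_jx'(j\delta)-x(0)|=|b(0)|\,|f(j\delta)-f(0)|=O(\delta^{m+1})=O(\delta\alpha).
\]
Let $Y$ have independent $CN(0,1)$ entries. Since $m\ge2n$, its rows almost surely span $\CC^n$ over $\RR$. So, on an event of probability $0.9$, we have $\|Y\|=O(1)$, and every $s$ can be written as $\sum_j\lambda_jy_j$ with $\lambda$ real and $\|\lambda\|=O(\|s\|)$. The choice $\tau_j=k_j\lambda_j$ gives (\ref{mask}) for small $\delta$. \hfill$\square$

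\hd{Proof of Proposition 2.} Let $w_0,\ldots,w_l$ be $\Delta$-separated points of the circle. The $i$-th nearest of them to $w_0$ is at chordal distance at least $2\Delta i/p$. Thus
\begin{equation}\label{prod}
\prod_{i=1}^l|w_0-w_i|\ge(2\Delta)^l\,l!/p^l\ge(2\Delta)^le^{-p}.
\end{equation}
Let $\cK$ be the set of those $y_0\in\RR^r$ for which (\ref{fit}) has a solution. Take any $r$ elements of $\cK$ as the columns of a matrix $V$. Placing the corresponding vectors in (\ref{fit}) side by side gives
\[
E(\zeta)=V+\sum_{i=1}^m\frac{\zeta-z_0}{\zeta-z_i}\,E_i ,
\]
where each $E_i$ has rank at most one. The determinant of $E(\zeta)$ is therefore affine in each of the $m$ fractions. It follows that
\[
D(\zeta)=\det E(\zeta)\prod_{i=1}^m(\zeta-z_i)
\]
is a polynomial of degree at most $m$, in which the coefficient of $\zeta^m$ is $\det E(\infty)$. By Hadamard's inequality, this coefficient has modulus at most $\eta^r$, and $|D|\le2^m\eta^r$ on $\cZ$. Lagrange's formula reads
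\[
D(z_0)=\det E(\infty)\prod_{\zeta\in\cZ}(z_0-\zeta)+\sum_{\zeta\in\cZ}D(\zeta)\prod_{\zeta'\ne\zeta}\frac{z_0-\zeta'}{\zeta-\zeta'} .
\]
So (\ref{prod}), applied to $\cZ$, gives $|D(z_0)|\le C^p\eta^r$. But $E(z_0)=V$. Applying (\ref{prod}) to the $z_i$, we conclude that $|\det V|\le C^p\eta^r$.

We now pass from determinants to volume. Let $D_\cK$ be the supremum of $|\det V|$ over all choices of $V$. We claim that
\begin{equation}\label{vol}
\operatorname{vol}\cK\le(2\pi e^2/r)^{r/2}D_\cK .
\end{equation}
We may assume that $\cK$ spans $\RR^r$, and then it is bounded by Cramer's rule. It is also symmetric. Both sides of (\ref{vol}) scale in the same way under linear maps, so we may assume that the smallest ellipsoid containing $\cK$ is the unit ball. John's theorem \cite{John} gives unit vectors $v_i$ in the closure of $\cK$ and weights $t_i>0$ with $\sum_it_iv_iv_i^\top=I$ and $\sum_it_i=r$. By the Cauchy--Binet formula, $1\le D_\cK^2\,r^r/r!\le D_\cK^2e^r$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, and (\ref{vol}) follows. Finally, the density of $y_0$ is at most $(2\pi)^{-r/2}$. \hfill$\square$

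\medskip
The proof of Theorem 2 uses two lemmas. The first turns a mask into a lower bound.

\hd{Lemma 1.} Let $n\le p$ and $\eta=1/(100\sqrt{\gamma p})$. Suppose that $\Omega$ has $m\le Q-1$ elements and is $(n,\eta)$-masking, and that $\Omega^+$ is $\Delta'$-separated for some $\Delta'>\Delta$. Then $n<n^*$. If $\Sigma=I$, then $n<n^*_{\rm u}$, and the source powers needed to show this are bounded by a fixed polynomial in $p$, $\gamma$, $\Lambda$, $1/\alpha(\Omega^+)$, and $1/(\Delta'-\Delta)$.

\hd{Proof.} Put $\alpha=\alpha(\Omega^+)$ and $\rho=4\gamma/\alpha^2$. Take the following independent random elements: the matrix $Y$ in the definition of masking, a standard Gaussian vector $\theta\in\RR^m$, a standard complex Gaussian $m\times n$ matrix $Z$, a row vector $s\sim CN(0,\rho I_n)$, and the noise $W$. Let $\nu^2=\EE\|Y\|_F^2$. For numbers $T\ge\sqrt\rho$ and $B$ to be chosen, let $\Omega_\theta=\{\omega_j+T\theta_j/B\}$ and
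\[
X_0=A_{\Omega_\theta}(BY+TZ)+W,\qquad X_1=X_0+a(0)s .
\]
Given $\theta$, these follow the model (\ref{model}) with $m$ and $m+1$ sources. The source covariances are $B^2\Sigma+T^2I$ and its direct sum with $\rho$.

Define the linearized data
\[
\widetilde X_0=BA_\Omega Y+T\sum_j\theta_ja'(\omega_j)y_j+TA_\Omega Z+W,\qquad\widetilde X_1=\widetilde X_0+a(0)s .
\]
Since $\|a'\|\le p^{3/2}$ and $\|a''\|\le p^{5/2}$, Taylor's formula gives
\begin{equation}\label{tv1}
\EE\|X_i-\widetilde X_i\|_F\le p^4(1+\nu)T^2/B .
\end{equation}
Conditioning on everything but $W$ and using (F1), we see that this also bounds the total variation distance between $X_i$ and $\widetilde X_i$.

Next condition on $Y$ and $s$, and suppose that $Y$ is a mask. By (\ref{mask}),
\[
a(0)s=\sum_j\tau_ja'(\omega_j)y_j+A_\Omega U+E ,
\]
where $\|\tau\|\le\Lambda\|s\|$, $\|E\|_F\le\eta\alpha\|s\|$, and $\|U\|_F\le\alpha^{-1}p^2(1+\Lambda\|Y\|_F)\|s\|$. Thus $\widetilde X_1$ is obtained from $\widetilde X_0$ by translating $(\theta,Z,W)$ by $(\tau/T,U/T,E)$. By (F1), the total variation distance between $\widetilde X_0$ and $\widetilde X_1$ is at most
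\begin{equation}\label{tv2}
0.1+\eta\alpha\sqrt{\rho n}+\sqrt{\rho n}\,\big(\Lambda+\alpha^{-1}p^2(1+\Lambda\nu)\big)/T .
\end{equation}
The second term is at most $0.02$. Choose $T$ so that the third is at most $0.02$. Then choose $B$ so that the right-hand side of (\ref{tv1}) is at most $0.02$ and
\[
10\sqrt p\,T/B\le\min\{\pi(\Delta'-\Delta)/(2p),\ \alpha/(2p^{3/2})\}.
\]
If $\Sigma=I$, then $\nu\le p$, and these choices can be made of the stated polynomial size.

The laws of $X_0$ and $X_1$ are now within $0.18$ in total variation. With probability at least $0.99$ we have $\|\theta\|\le10\sqrt p$. In that case $\Omega_\theta\cup\{0\}$ is $\Delta$-separated and its steering matrix has least singular value at least $\alpha/2$, so both scenes are admissible. A detector with error at most $1/4$ would thus return $m$ with probability at least $0.74$ from $X_0$, and at most $0.26$ from $X_1$. This is a contradiction. \hfill$\square$

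\medskip
The second lemma reduces the continuum of competing configurations to $C^p$ instances of (\ref{fit}). Let $\Omega=\{\omega_1,\ldots,\omega_q\}$, where $1\le q<p$, and put $z_i=e^{\imath\omega_i}$. Fix a rotated copy $\cG$ of the $4p$-th roots of unity which contains no $z_i$.

\hd{Lemma 2.} Let $|\Omega'|<q$. There exist an index $j$, a $\frac12$-separated set $\cZ\subset\cG$ with at least $p-q$ elements, and an $x\in\cN_{\Omega'}$ with $x(\omega_j)=1$, such that the functions
\[
x_\infty=x\qquad\text{and}\qquad x_\zeta(\omega)=x(\omega)\,\frac{\zeta-z_j}{\zeta-e^{\imath\omega}}\quad(\zeta\in\cZ)
\]
belong to $\cN_{\Omega'}$ and have norm at most $K/\alpha(\Omega)$. In general one can take $K=2p^{5/2}$. If $\Omega$ and $\Omega'$ are $\Delta$-separated with $\Delta>1$, one can take $K=C$.

\hd{Proof.} Put $k=p-|\Omega'|\ge p-q+1$ and $\alpha=\alpha(\Omega)$.

\emph{The general case.} The matrix $(I-P_{\Omega'})A_\Omega$ has a nontrivial kernel, so $\|P_{\Omega'}A_\Omega\|\ge\alpha$. Hence there are a unit vector $f\in\cN_{\Omega'}$ and an index $j$ with $|f(\omega_j)|\ge\alpha/\sqrt p$. Take $p$ equally spaced points of $\cG$. Among their arguments, choose $\varphi_1,\ldots,\varphi_k$ to maximize the modulus of the evaluation determinant of a fixed basis of $\cN_{\Omega'}$. Let $f_1,\ldots,f_k$ be the basis with $f_i(\varphi_l)=\delta_{il}$. By Cramer's rule, $|f_i|\le1$ at all $p$ points, so $\|f_i\|\le1$ by Parseval's identity.

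We have $f=\sum_if(\varphi_i)f_i$ and $\sum_i|f(\varphi_i)|\le p$. So $|f_i(\omega_j)|\ge\alpha p^{-3/2}$ for some $i$. Take $x=f_i/f_i(\omega_j)$ and $\cZ=\{e^{\imath\varphi_l}:l\ne i\}$. Then $x$ vanishes at these $\varphi_l$, and none of them lies in $\Omega'$, because $f_l(\varphi_l)=1$. Thus $x_\zeta\in\cN_{\Omega'}$. Division by $\zeta-e^{\imath\omega}$ replaces the coefficients of $x$ by partial sums with unimodular weights. Therefore $\|x_\zeta\|\le2p\|x\|\le2p^{5/2}/\alpha$.

\emph{The separated case.} Measure frequencies in beamwidths, so that they lie in $\RR/p\mathbb Z$, and write $|t|$ for the distance to $0$ on this circle. The grid $\cG$ has mesh $\frac14$. The open arcs of radius $\frac12$ about the points of $\Omega$ are disjoint, so one of them misses $\Omega'$. Let $j$ be its index and $v_0$ its center.

We complete $\Omega'$ to $p$ points by replacing unit masses with their centroids, a classical device in the theory of entire functions; see, for instance, \cite{Yul}. Let $\mathcal I$ be the union of the disjoint arcs of length $1$ centered at the points of $\Omega'$. Cut the circle into $k$ consecutive arcs, each of which meets the complement of $\mathcal I$ in a set of measure $1$. An arc of length $\ell$ meets this complement in measure at least $\ell(1-1/\Delta)-2$, so the $k$ arcs have length at most $C$. Let $b_1,\ldots,b_k$ be the centroids of the $k$ sets. Each is at distance at least $\frac12$ from the ends of its arc, so they are $1$-separated.

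Let $\phi(t)=\log|\sin(\pi(t+\imath)/p)|$. Then $|\phi'|\le C$ and $|\phi''(t)|\le C/(1+|t|^2)$. We have divided the circle into $p$ sets of measure $1$, each inside an arc of length at most $C$, whose centroids are the $b_i$ and the points of $\Omega'$. For such a set $F$, with centroid $b$, Taylor's formula gives
\[
\Big|\phi(v-b)-\int_F\phi(v-t)\,dt\Big|\le C\int_F\frac{dt}{1+|v-t|^2}.
\]
Summing over the $p$ sets, we find that $\sum_b\phi(v-b)$ is within $C$ of a constant, uniformly in $v$. We make two modifications which preserve this property.

First we move the $b_i$ to the grid. Put $e_0=0$. Successively, let $\tilde b_i$ be a grid point nearest to $b_i-e_{i-1}$, and let $e_i=e_{i-1}+\tilde b_i-b_i$. Then $|e_i|\le\frac18$ and $|\tilde b_i-b_i|\le\frac14$, so the $\tilde b_i$ are $\frac12$-separated. The sum changes by
\[
-\sum_i(e_i-e_{i-1})\phi'(v-b_i)+O(1).
\]
Summation by parts shows that this is bounded, since $\phi'$ is bounded and has total variation at most $C$. Second, we replace the $\tilde b_i$ nearest to $v_0$ by $v_0$ itself. This moves one point by at most $C$. The other $k-1$ points $\tilde b_i$ form $\cZ$, and they are at distance at least $\frac14$ from $v_0$.

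Let $H(v)$ be the product of $\sin(\pi(v-w)/p)$ over the resulting $p$ points $w$, counted with multiplicity. After multiplication by a constant, $c\le|H(v+\imath)|\le C$ for all real $v$. For each $w$, the function
\[
H_w(v)=\frac{H(v)}{p\sin(\pi(v-w)/p)}
\]
is a constant times a product of $p-1$ sines, and so corresponds to a vector of $\CC^p$. For real $v$ we have $|H_w(v)|\le|H_w(v+\imath)|\le C/(1+|v-w|)$. Parseval's identity then gives $\|H_w\|\le C/\sqrt p$. On the other hand, from $|\sin(t+\imath t')|^2=\sin^2t+\sinh^2t'$ we obtain
\[
|H_{v_0}(v_0)|^2\ge|H_{v_0}(v_0+\imath)|^2\prod_{w\ne v_0}\Big(1+\frac C{|w-v_0|^2}\Big)^{-1}\ge c .
\]
The last step holds because the points $w\neq v_0$ form two separated families at distance at least $\frac14$ from $v_0$. Take $x=H_{v_0}/H_{v_0}(v_0)$. Each $x_\zeta$ retains the factors belonging to $\Omega'$, so it lies in $\cN_{\Omega'}$. If $w$ is the point corresponding to $\zeta$, then $|x_\zeta|\le C(|H_{v_0}|+|H_w|)$ pointwise. Hence $\|x_\zeta\|\le C/\sqrt p\le C/\alpha$. \hfill$\square$

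\hd{Proof of Theorem 2.} (i) Let $n=\lfloor(2Q-p-1)/2\rfloor$. If $n\le0$, there is nothing to prove. Otherwise let $\Omega^+$ consist of $Q$ equally spaced frequencies, one of them $0$. If another is $\pi$, move it slightly. The separation exceeds $\Delta$, so Proposition 1(i) and Lemma 1 give $n^*\ge n+1\ge Q-p/2$.

(ii) Since $n^*\ge1$, we may assume that $Q\ge10$. Apply Proposition 1(ii) with $M=\lfloor Q/5\rfloor$ and a spacing $\Delta'$ such that $\max\{1,\Delta\}<\Delta'<2$. Then apply Lemma 1, noting that $\log(p/\eta)\le C\log(p\gamma)$.

(iii) Write $A=A_\Omega$. By (F3) we may restrict attention to the event $\|W\|\le5\sqrt p$, on which $\widehat q\le q$. If $\widehat q<q$, there is a $\Delta$-separated $\Omega'$ with $|\Omega'|<q$ and $\|P_{\Omega'}AS\|\le10\sqrt p$.

The map which conjugates a vector and reverses its entries fixes every $a(\omega)$, and hence commutes with $P_{\Omega'}$. It follows that $\|P_{\Omega'}A\overline S\|=\|P_{\Omega'}AS\|$. Let $\rho=\lambda_{\min}(R_S)$, and let $Y=\sqrt{2/\rho}\,[\Re S\ \ \Im S]$ have rows $y_i\in\RR^N$. Then
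\begin{equation}\label{fail}
\|P_{\Omega'}AY\|\le20\sqrt{p/\rho}\le20\,\alpha(\Omega)\sqrt{p/\gamma}.
\end{equation}
Since $R_S\succeq\rho I$, we can realize $Y$ as $G+Y'$, where $G$ has independent standard real Gaussian entries and $Y'$ is independent of $G$.

Multiply $AY$ on the left by the vectors $x_\zeta^\top$ of Lemma 2, and use (\ref{fail}). With $u_i=x(\omega_i)$, this gives
\begin{equation}\label{fail2}
\Big\|y_j+\sum_{i\ne j}u_i\frac{\zeta-z_j}{\zeta-z_i}y_i\Big\|\le20K\sqrt{p/\gamma}
\qquad\text{for all }\zeta\in\cZ\cup\{\infty\}.
\end{equation}
Keep only $m=\min\{q-1,p-q\}$ points of $\cZ$. There are at most $p\,2^{4p}$ possible pairs $(j,\cZ)$.

Fix one such pair, and condition on $Y'$ and on all rows of $G$ but the $j$-th. Set aside a fixed choice of $q-1-m\le(2Q-p-1)_+$ rows $y_i$ with $i\ne j$. Project (\ref{fail2}) onto a subspace of $\RR^N$ which is orthogonal to these rows and has dimension
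\[
r=2n-(2Q-p-1)_+ .
\]
The result is an instance of (\ref{fit}). Proposition 2 and the union bound yield
\[
\PP(\widehat q\ne q)\le2e^{-p}+C_1^p\Big(60K\sqrt{\frac p{r\gamma}}\Big)^r ,
\]
where $C_1\geq1$ depends only on $\Delta$. Suppose that $r\ge4p\log(eC_1)/\log\gamma$. The quantity in parentheses is then at most $60K\sqrt{\log\gamma/\gamma}$. Under either hypothesis on $\gamma$, this is at most $\gamma^{-1/4}$ if $\gamma_0$ is large. So the last term is at most $e^{-p}$. For large $\gamma_0$ the permitted range of $n$ is nonempty, and the bound on $n^*$ follows.

(iv) Let $L+L'=p+1$, with $L,L'\ge p/2$. Let $\cH(X)$ be the $L\times nL'$ matrix whose columns are all the windows of $L$ consecutive entries of the columns of $X$. Up to the order of its columns, the block of $\cH(W)$ coming from one snapshot is a submatrix of a $p\times p$ circulant matrix. The discrete Fourier transform diagonalizes these circulants simultaneously. So $\|\cH(W)\|^2$ is at most $p$ times the maximum of $p$ variables distributed as $\|g\|^2$, where $g\sim CN(0,I_n)$. Since $\EE e^{\|g\|^2/2}=2^n$, with probability at least $1-1/p$ we have
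\[
\|\cH(W)\|\le\lambda:=\sqrt{p(2n+4\log p)} .
\]
Consider the detector which counts the singular values of $\cH(X)$ exceeding $\lambda$. On this event, it returns $q$ provided that $\sigma_q(\cH(AS))>2\lambda$.

We have $\cH(AS)=A_L\Psi$, where $A_L$ consists of the first $L$ rows of $A$. The matrix $\Psi\Psi^*$ is the entrywise product of $SS^*$ with $\Gamma=(\sum_{0\le l<L'}e^{\imath l(\omega_i-\omega_j)})_{ij}$. Let $s_j$ be the rows of $S$. Theorem 1 and the Schur product theorem give
\begin{equation}\label{hank}
\sigma_q(\cH(AS))^2\ge cp^2\min_j\|s_j\|^2 .
\end{equation}
Each $\|s_j\|^2$ is distributed as $(R_S)_{jj}\|g\|^2$, where $(R_S)_{jj}\ge\gamma/p$. Also, $\PP(\|g\|^2\le t)\le(et/n)^n$. If $n\ge4\log p/\log\gamma$ and $\gamma\ge\gamma_0$, the probability that the right-hand side of (\ref{hank}) is at most $4\lambda^2$ is therefore at most
\[
p\,\big(C(1+\log\gamma)/\gamma\big)^n\le p\,\gamma^{-n/2}\le1/p .
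\]
The total error probability is at most $2/p\le1/4$. \hfill$\square$

\medskip
Corollary 1 and (\ref{exact}) follow by comparing the bounds in Theorem 2.

\hd{Proof of Theorem 3.} The lower bound is trivial for $Q\le2$. Otherwise, Proposition 1(iv) with $m=Q-1$ and Lemma 1 give $n^*\ge n^*_{\rm u}>\lfloor(Q-1)/2\rfloor$.

For the upper bound let $n=\lceil Q/2\rceil$, so that $N\ge q$. We have $\|P_{\Omega'}A\|\ge\alpha(\Omega)$ whenever $|\Omega'|<q$. Hence (\ref{fail}) implies that $\sigma_q(Y)\le20\sqrt{p/\gamma}$. A given row of $Y=G+Y'$ lies within $t$ of the span of the others with probability at most $t$. By (F2) and (F3), $\PP(\widehat q\ne q)\le20p^2/\sqrt\gamma+2e^{-p}<1/4$. \hfill$\square$

\hd{Proof of Theorem 4.} (i) We may assume that $Q\ge10$. Apply Proposition 1(iii) with $M=\lfloor Q/5\rfloor$, and then Lemma 1 with $\Delta'=1$ and $\alpha(\Omega^+)=\sqrt p$.

(ii) Follow the proof of Theorem 2(iv) with $L'=2\ell-1$, where $\ell=\lceil(1-1/\Delta)p/4\rceil$. Then $L-p/\Delta\ge cp$, and it is enough to recover (\ref{hank}) with high probability. Inserting triangular weights in the sum which defines $\Gamma$ gives a Fej\'er matrix $F\preceq\Gamma$. It satisfies $F_{jj}=\ell$ and
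\[
\sum_{i\ne j}|F_{ij}|\le\sum_{i\ne j}\frac1{\ell\sin^2((\omega_i-\omega_j)/2)}\le\frac{p^2}\ell .
\]
The vectors $s_j/\|s_j\|$ are independent and uniform on the unit sphere of $\CC^n$. The inner product of two of them exceeds $t=\ell^2/(2p^2)\ge c$ in modulus with probability $(1-t^2)^{n-1}$. For $n\ge C\log p$, no pair does so, except on an event of probability at most $1/(2p)$. The Schur product theorem and Gershgorin's theorem then give $\Psi\Psi^*\succeq(\ell/2)\operatorname{diag}(\|s_j\|^2)$, and (\ref{hank}) follows. For such $n$ we also have $p\gamma^{-n/2}\le1/(2p)$, so the total error probability is again at most $2/p$. \hfill$\square$

\end{document}
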